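\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\M{{\mathcal M}}
\def\D{{\mathbf D}}
\def\cO{{\mathcal O}}
\def\z{{\mathfrak z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[An unreachable periodic orbit]{An unreachable periodic orbit of a fully actuated reaction--diffusion system with non-diagonalizable diffusion matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
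We study autonomous semilinear parabolic systems with a constant coercive diffusion matrix and an internal control in every equation. If the Jordan blocks of this matrix have size at most four, globally Lipschitz systems are known to be exactly controllable to trajectories. We show that this fails with blocks of size five. For any non-dense control region, we construct a system of several hundred equations whose reaction term is $C^\infty$ and linear outside a compact set, together with a periodic orbit. No control reaches this orbit, in any time, unless certain components of the initial state already agree with a point of the orbit on a fixed ball. We also construct a linear system with a $C^\infty$ potential that is neither approximately nor null controllable. The results hold for the Dirichlet Laplacian in any dimension, and for one-dimensional degenerate operators whose coefficient is analytic near a point away from the control region. For the Laplacian, the semilinear example is nevertheless globally approximately controllable and globally null controllable.
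\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is concerned with the system
\begin{equation}\label{syst}
\left\lbrace\begin{array}{lll}
\partial_tY=\D\M Y+F(Y)+v\,1_\omega&\text{in}&Q=(0,T)\times\Omega,\\
\mathbf CY=0&\text{on}&\Sigma=(0,T)\times\partial\Omega,\\
Y(0,x)=Y_0(x)&\text{in}&\Omega.
\end{array}\right.
\end{equation}
The state $Y$ takes values in $\R^n$, and the map $F:\R^n\to\R^n$ is globally Lipschitz with $F(0)=0$. The control $v\in L^2(Q)^n$ acts on \emph{all} the equations. The diffusion matrix $\D$ is real, constant and \emph{coercive}: for some $\alpha_0>0$,
\begin{equation}\label{coercive}
\D\xi\cdot\xi\geqslant\alpha_0|\xi|^2\qquad\forall\xi\in\R^n.
\end{equation}
The scalar operator $\M$ and the boundary condition are of one of the following types.
\begin{itemize}
\item[(L)] $\Omega\subset\R^d$ is a smooth bounded domain, $\M=\Delta$ and $\mathbf CY=Y$.
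\item[(D)] $d=1$, $\Omega=(0,1)$ and $\M y=(ay_x)_x$, where $a$ is weakly or strongly degenerate at $0$ in the sense of \cite{ACF,AFM}. The model is $a=x^\alpha$, $0<\alpha<2$. We impose $Y=0$ at $x=1$. At $x=0$ we impose $Y=0$ in the weak case and $aY_x=0$ in the strong case.
\end{itemize}
The control region $\omega\subset\Omega$ is open and nonempty, and we assume throughout that
\begin{equation}\label{hyp}
\text{there is }x_0\in\Omega\setminus\overline\omega,\ \text{ and in case (D) the function $a$ is analytic near }x_0.
\end{equation}

System \eqref{syst} is \emph{exactly controllable to trajectories} at time $T$ if, for every $Y_0\in L^2(\Omega)^n$ and every uncontrolled solution $\overline Y$, some control gives $Y(T)=\overline Y(T)$. \emph{Null controllability} is the special case $\overline Y=0$. \emph{Approximate controllability} means that, for every $Y_0$, the reachable states $Y(T)$ are dense in $L^2(\Omega)^n$.

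For one heat equation, exact controllability to trajectories follows from Carleman estimates and a fixed point argument \cite{FI}. Fern\'andez-Cara, Gonz\'alez-Burgos and de Teresa \cite{FGT} treated non-diagonalizable systems in case (L). They proved null controllability for linear systems with a bounded potential $A(t,x)$, and exact controllability to trajectories for globally Lipschitz semilinear systems. Both results assume that the Jordan blocks of $\D$ have size at most four, a condition that they describe as ``maybe technical''.

Later work removed this condition for linear systems whose coefficients do not depend on $x$. Lissy and Zuazua \cite{LZ} extended the Kalman criterion of \cite{ABDG} to arbitrary constant coercive matrices $\D$. Ait Ben Hassi, Fadili and Maniar \cite{AFM} considered case (D). Time-dependent matrices are studied in \cite{ALL}, and measurable control sets in \cite{CL}. Section~6 of \cite{AFM} addresses semilinear systems with blocks of any size. It applies the observability inequality for constant matrices to the linearized matrix, which however depends on $(t,x)$. To our knowledge, the semilinear problem has remained open for blocks of size five or more.

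We show that the bound four cannot be raised, even for smooth autonomous reactions.

\begin{theorem}\label{main}
Assume {\rm(L)} or {\rm(D)}, and \eqref{hyp}. Let $n=4d+424$. There exist
\begin{itemize}
\item a coercive matrix $\D$ with eigenvalues $1$ and $9$, whose Jordan blocks have size at most five,
\item a map $F(Y)=\mathbf AY+F_1(Y)$, with $\mathbf A$ a constant matrix, $F_1\in C_c^\infty(\R^n;\R^n)$ and $F(0)=0$,
\item a $2\pi$-periodic uncontrolled solution $\overline Y$ of \eqref{syst}, and a ball $B\subset\Omega$,
\end{itemize}
with the following property. Let $T>0$, $s\in\R$, $Y_0\in L^2(\Omega)^n$ and $v\in L^2(Q)^n$. If the solution of \eqref{syst} satisfies $Y(T)=\overline Y(s+T)$, then the first $2d+2$ components of $Y(t)$ and of $\overline Y(s+t)$ coincide on $B$ for all $t\in[0,T]$. These components of $\overline Y(s)$ are not identically zero on $B$.

Moreover, with $\D,\mathbf A,\overline Y,B$ fixed, $F_1$ can be taken arbitrarily small in $C^\infty$.
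\end{theorem}

Thus the orbit is never reached from $0$, nor from $(1+\delta)\overline Y(0)$ for any $\delta>0$. Exact controllability to trajectories fails even locally, in every time, with controls of any size. The proof also gives a linear statement.

\begin{theorem}\label{linear}
Assume {\rm(L)} or {\rm(D)}, and \eqref{hyp}. There are a coercive $420\times420$ matrix $\D_0$ with $(\D_0-I)^5=0$, and a real matrix $A(t,x)$ of class $C^\infty$, $2\pi$-periodic in $t$ and constant outside a compact subset of $\Omega$, such that
\begin{equation}\label{linsyst}
\partial_tw=\D_0\M w+A(t,x)w+v\,1_\omega\ \text{ in }Q,\qquad\mathbf Cw=0\ \text{ on }\Sigma,
\end{equation}
is neither approximately controllable nor null controllable at any time $T>0$.
\end{theorem}

In particular, a rank condition imposed at each point $(t,x)$, as in \cite[Section~6]{AFM}, does not imply observability. It holds trivially for \eqref{linsyst}.

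Theorem \ref{main} is not a consequence of a linear counterexample. Nonlinear terms often restore the controllability that the linearization lacks; see \cite{CGR} for a parabolic system. Here the coefficients of the linearization are functions of the state, and the control acts on every component of that state. It can move the system to a region where it is linear with constant coefficients. Indeed, our example has the other usual controllability properties.

\begin{proposition}\label{positive}
In case {\rm(L)}, the system constructed for Theorem \ref{main} is approximately controllable and null controllable at every time $T>0$, from all initial data in $L^2(\Omega)^n$.
\end{proposition}

Let us describe the proof. We first build adjoint solutions $e^{\mu t}Z(t,x)$, with $\mu=2^j$, supported in disjoint small sets that accumulate at $x_0$. This step adapts the non-uniqueness constructions of Cohen \cite{Cohen} and Pli\'s \cite{Plis}; see also \cite[Section~13.6]{Hor}. The idea of obtaining smooth coefficients from two lower order terms that almost cancel is taken from Pli\'s. Blocks of size five enter through the inequality $4/5>3/4$.

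We then add components from which $(t,x)$ can be read along the orbit, and further components that detect errors in this reading. A quadratic source gives a sign to the drift of the quantities $\int w\cdot e^{\mu t}Z$. Signed quadratic drifts are a known obstruction to small controls \cite{BM}. Here they are used backwards from the arrival time, so that no bound on the control is needed. The main difficulty is that smoothness forces the source to be $O(\mu^{-\infty})$, whereas a reading error creates a competing quadratic term of size polynomial in $\mu^{-1}$. We choose the diffusion coefficients so that this competing term is non-resonant.

Section 2 recalls wellposedness and local regularity. Section 3 constructs the adjoint solutions and proves Theorem \ref{linear}. In Section 4 we define the semilinear system and establish two weighted estimates. Theorem \ref{main} is proved in Section 5, and Proposition \ref{positive} in Section 6.

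\section{Wellposedness and local regularity}

In both cases $-\M$ is positive and self-adjoint, with compact resolvent. By \eqref{coercive}, system \eqref{syst} has a unique weak solution in $C([0,T];L^2(\Omega)^n)\cap L^2(0,T;D((-\M)^{1/2})^n)$.

We identify $\C^k$ with $\R^{2k}$ and write $y\cdot y'=\re\sum y_i\overline{y_i'}$. Complex systems are thus real systems, and the transpose of a complex matrix $A$ is its conjugate transpose $A^*$.

In case (D), we use $\int_{x_0}^xa^{-1/2}$ as the space variable near $x_0$, and still call it $x$. Then, in both cases, $\M=\Delta+\beta\cdot\nabla$ near $x_0$, with $\beta$ analytic, and $\beta=0$ in case (L). Integrals are taken with respect to the original Lebesgue measure, for which $\M$ is symmetric. Fix a ball $B$ centred at $x_0$ whose closure lies in this neighbourhood and does not meet $\overline\omega$.

We use the classical interior estimate for parabolic equations with analytic coefficients \cite{Fri}. If $u$ solves $\partial_tu=9(\M+\lambda)u$ in a neighbourhood of $J\times\overline B$, where $J$ is a compact interval, then for some $M$
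\begin{equation}\label{gevrey}
|\partial_t^k\partial_x^\alpha u|\leqslant M^{1+k+|\alpha|}(k!)^2\alpha!\quad\text{on }J\times B,\quad\text{for all }k,\alpha.
\end{equation}

\begin{lemma}\label{small}
Let $|\partial^\alpha f|\leqslant M^{1+|\alpha|}\alpha!$ on $B$ for all $\alpha$. If $B'$ is a ball centred at $x_0$ whose radius is small enough in terms of $M$, then for every ball $B_r\subset B'$ of radius $r$ and every integer $k\geqslant1$,
\[
\sup_{B'}|f|\leqslant C\big(r^{-k-d}\|f\|_{L^2(B_r)}+2^{-k}\big),
\]
where $C$ does not depend on $f$, $B_r$ or $k$.
\end{lemma}

\begin{proof}
Let $R$ be the radius of $B'$, and let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at the centre $y$ of $B_r$. Then $|f-P|(x)\leqslant M(dM|x-y|)^k$. Expanding $P$ in Legendre polynomials on a cube inscribed in $B_r$ gives $\sup_{B'}|P|\leqslant(C_dR/r)^kr^{-d/2}\|P\|_{L^2(B_r)}$. Hence
\[
\sup_{B'}|f|\leqslant(C_dR)^kr^{-k-d/2}\|f\|_{L^2(B_r)}+C(C_d\,dMR)^k+M(2dMR)^k,
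\]
and it suffices to take $R$ small.
\end{proof}

\begin{lemma}\label{eigen}
There are real eigenfunctions $\phi_0,\dots,\phi_d$ of $-\M$ such that $\phi_0(x_0)>0$ and the vectors $\nabla\phi_1(x_0),\dots,\nabla\phi_d(x_0)$ are linearly independent.
\end{lemma}

\begin{proof}
The eigenfunction expansion of any $g\in C_c^\infty(B)$ converges in every $D(\M^k)$, hence in $C^1$ near $x_0$. So the eigenfunctions do not all vanish at $x_0$, and their gradients at $x_0$ span $\R^d$.
\end{proof}

\section{Compactly supported solutions of the adjoint system}

For a large integer $j$, put
\[
\mu=\mu_j=2^j,\qquad\ell=j^{-2},\qquad x_j=x_0+(20/j,0,\dots,0).
\]
Let $r=|x-x_j|$ if $d\geqslant2$, and $r=x-x_j$ if $d=1$. The sets $O_j=\{\ell<r<3\ell\}$ have disjoint closures and shrink to $x_0$. On functions of $r$ we have $\M=\partial_r^2+\beta_j(r)\partial_r$, where $\beta_j$ is $(d-1)/r$ or $\beta$. On $O_j$, define
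\begin{equation}\label{defS}
\theta=\tan\frac{\pi(r-2\ell)}{2\ell},\qquad\z=-\mu(1+i\sinh2\theta),\qquad S=|\z|=\mu\cosh2\theta.
\end{equation}
The function $S\geqslant\mu$ will be the local time frequency. It tends to $+\infty$ at $\partial O_j$. We have
\begin{equation}\label{sqrt}
\z=\mu(-\sinh\theta+i\cosh\theta)^2,\qquad|\z'/\z|=2\theta'\geqslant2.
\end{equation}
Each derivative of $\theta$, $\beta_j$, $\z'/\z$, and of $r$ as a function of $x$, is bounded by a power of $\log S$.

From now on, constants are independent of $j$ and of the index $\nu$ introduced below. The symbol $o(1)$ refers to $j\to\infty$ and is uniform in all other variables.

\begin{proposition}\label{shield}
There are constant $210\times210$ matrices $\D_0$ and $A_0$, with $\D_0$ real, coercive and $(\D_0-I)^5=0$, for which the following holds. For all large $j$ there are smooth functions $Z=Z_j$ and $V=V_j$ on $\R\times O_j$, with values in $\C^{210}$ and $\C^{210\times210}$, and $2\pi$-periodic in $t$, such that
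\begin{equation}\label{adjoint}
\big(\partial_t+\D_0^*\M+(A_0+V)^*\big)(e^{\mu t}Z)=0.
\end{equation}
The modulus $|Z|$ is positive and independent of $t$. Moreover,
\begin{gather}
|\partial_{t,x}^\alpha Z|\leqslant C_\alpha S^{|\alpha|}|Z|,\qquad|\partial_{t,x}^\alpha V|\leqslant C_\alpha S^{-3}\qquad\text{for all }\alpha,\label{boundsZV}\\
\max|Z|=1,\qquad|Z|\leqslant e^{-S^{1/3}}\ \text{ where }S\geqslant30\mu.\label{decay}
\end{gather}
In particular, $Z$ and $V$ remain $C^\infty$ when extended by zero outside $O_j$.
\end{proposition}

\subsection{Approximate solutions for one equation}
The function $\sigma(r)=\int_{2\ell}^rS^{1/4}$ maps $(\ell,3\ell)$ onto $\R$. For $\nu\in\Z$, set $r_\nu=\sigma^{-1}(\nu)$ and $I_\nu=\{|\sigma-\nu|\leqslant1\}$. On an interval where $\sigma$ varies by at most $10$, the functions $\z$ and $\z'$ are constant up to a factor $1+O(S^{-1/4}\log^CS)$.

Choose $z_\nu\in-\mu+i\Z$ with $|z_\nu-\z(r_{\nu-2})|\leqslant1$. Let $\kappa_\nu$ be the square root of $z_\nu$ with positive imaginary part. By \eqref{sqrt}, on $I_\nu$ we have
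\begin{equation}\label{kappa}
\re\kappa_\nu=-\sqrt\mu\sinh\theta+O(S^{1/4}\log^CS),\qquad\kappa_{\nu+1}-\kappa_\nu=O(S^{1/4}\log^CS).
\end{equation}
For functions on $I_\nu$, the notation $f=\cO(S^b)$ means that $|\partial_r^kf|\leqslant C_kS^{b+k/4}$ for every $k\geqslant0$. We write $\cO(S^{-\infty})$ when this holds for every $b$.

\begin{lemma}\label{wkb}
Let $P=\M-z_\nu$, and let $s=\sigma-\nu+2$, so that $s\in[1,3]$ on $I_\nu$. There are smooth functions $\zeta$ and $\Phi=\Phi_\nu$ on $I_\nu$, and numbers $G_\nu$, such that:
\begin{enumerate}[\rm(a)]
\item $\zeta^{100}=z_\nu^{76}(z_\nu^4\z^{-4}-1)$, $\ S^{0.757}\leqslant|\zeta|\leqslant S^{0.76}$ and $\zeta'/\zeta=\cO(S^{1/4})$;
\item $P^ie^\Phi=\zeta^i(1+\cO(S^{-1/200}))e^\Phi$ for $0\leqslant i\leqslant99$, and $P^{100}e^\Phi=(\zeta^{100}+\cO(S^{-\infty}))e^\Phi$;
\item $\Phi'=\kappa_\nu+\cO(S^{0.26})$ and $\re\Phi'=\re\kappa_\nu-G_\nu(s^{1/100}+o(1))$;
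\item $S^{0.256}\leqslant G_\nu\leqslant S^{0.26}$ and $G_{\nu+1}=G_\nu(1+o(1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula at $r_{\nu-2}$ gives
\[
z_\nu^{76}(z_\nu^4\z^{-4}-1)=\Lambda_\nu\,s\,(1+o(1)),\qquad\Lambda_\nu=-4z_\nu^{76}\Big(\frac{\z'}{\z}S^{-1/4}\Big)(r_\nu).
\]
Here $|\Lambda_\nu|=8\theta'S^{75.75}(1+o(1))$. Among the hundredth roots of $\Lambda_\nu$, let $\zeta_\nu$ minimize $\re(\zeta_\nu/2\kappa_\nu)$, and call this minimum $-G_\nu$. Then $G_\nu$ lies between $|\zeta_\nu/4\kappa_\nu|$ and $|\zeta_\nu/2\kappa_\nu|$. Since $\Lambda_{\nu+1}/\Lambda_\nu$ and $\kappa_{\nu+1}/\kappa_\nu$ are $1+o(1)$, we obtain (d).

Let $\zeta=\zeta_\nu s^{1/100}(1+o(1))$ be the corresponding smooth root of $z_\nu^{76}(z_\nu^4\z^{-4}-1)$. The factor $z_\nu^4\z^{-4}-1$ has size $\theta'S^{-1/4}$. Its first derivative is $O(\theta')$, and its higher derivatives are bounded by powers of $\log S$. This proves (a).

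We seek $\Phi'=\kappa_\nu+\zeta f/(2\kappa_\nu)$ with $f=\cO(1)$. Then
\[
e^{-\Phi}Pe^\Phi=\zeta f+\frac{\zeta^2f^2}{4z_\nu}+\partial_r^2+(2\Phi'+\beta_j)\partial_r+\Phi''+\beta_j\Phi'.
\]
Each derivative costs a factor $S^{1/4}$, while $|\Phi'|\leqslant CS^{1/2}$. By (a), the terms after $\zeta f$ are therefore smaller than $\zeta$ by a factor $S^{-1/200}$. By induction on $i\leqslant100$,
\[
\zeta^{-i}e^{-\Phi}P^ie^\Phi=f^i+E_i(f),
\]
where $E_i(f)$ is a polynomial in finitely many of the functions $(|z_\nu|^{-1/4}\partial_r)^kf$, with coefficients $\cO(S^{-1/200})$.

Put $\mathcal R(f)=f^{100}+E_{100}(f)-1$, $f_0=1$ and $f_{N+1}=f_N-\mathcal R(f_N)/100$. If $f-1=\cO(S^{-1/200})$ and $g=\cO(S^{-b})$ with $b\geqslant1/200$, then
\[
\mathcal R(f+g)=\mathcal R(f)+100g+\cO(S^{-b-1/200}).
\]
Hence $\mathcal R(f_N)$ and $f_{N+1}-f_N$ are $\cO(S^{-(N+1)/200})$. Take $f=f_N$, where $N$ depends on $|z_\nu|$ and tends to infinity sufficiently slowly. Then $f-f_{N_0}=\cO(S^{-N_0/200})$ for each fixed $N_0$. So $f=1+\cO(S^{-1/200})$ and $\mathcal R(f)=\cO(S^{-\infty})$, which gives (b) and (c).
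\end{proof}

\subsection{Proof of Proposition \ref{shield}}
\textbf{Step 1: the matrices.} For $X=(y_0,\dots,y_{99},\tilde y_0,\dots,\tilde y_4)\in\C^{105}$ and $P=\M-z$, consider the equations
\begin{equation}\label{chain}
\begin{cases}
Py_i=z\,y_{i+1},&i\not\equiv4\pmod5,\\
Py_i=y_{i+1},&i\equiv4\pmod5,\ i<99,\\
Py_{99}=\z^{-4}y_0-\tilde y_0,\\
P\tilde y_i=\tilde y_{i+1}\ \ (i<4),\qquad P\tilde y_4=y_5.
\end{cases}
\end{equation}
They take the form
\[
\M X=z(I+\mathbf N)X+(C_0+\z^{-4}C_1)X,
\]
where $\mathbf N,C_0,C_1$ are real, constant and independent of $z$. The matrix $\mathbf N$ consists of twenty nilpotent Jordan blocks of size five and a zero block. We use the same letters for the direct sums of two copies of these matrices, acting on $\C^{105}\times\C^{105}$, and we set
\[
\D_0^*=(I+\mathbf N)^{-1},\qquad A_0^*=-\D_0^*C_0.
\]
The matrix $I+\mathbf N$ is coercive, since its symmetric part is block diagonal with blocks $1$ or $\operatorname{tridiag}(\frac12,1,\frac12)$. Hence $\D_0$ is coercive, and $(\D_0-I)^5=0$.

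\medskip\noindent
\textbf{Step 2: the modes.} On $I_\nu$, take $z=z_\nu$ and
\[
\tilde y_i=P^ie^{\Phi_\nu},\qquad y_i=z_\nu^{\,4-i+\lfloor i/5\rfloor}P^ie^{\Phi_\nu}.
\]
All equations in \eqref{chain} hold exactly, except the one for $y_{99}=z_\nu^{-76}P^{99}e^{\Phi_\nu}$. By Lemma \ref{wkb}, that one holds up to $\cO(S^{-\infty})e^{\Phi_\nu}$. After division by a positive constant, this vector can be written
\begin{equation}\label{mode}
X_\nu=e^{\Phi_\nu}H_\nu,\qquad H_\nu=\cO(1),\quad|H_\nu|\geqslant c>0.
\end{equation}
In particular $(\log|X_\nu|)'=\re\Phi_\nu'+O(S^{1/4})$.

On $I_\nu\cap I_{\nu+1}$ we have $s=\sigma-\nu+2\in[2,3]$. By \eqref{kappa} and Lemma \ref{wkb}\,(c),\,(d),
\[
\Big(\log\frac{|X_{\nu+1}|}{|X_\nu|}\Big)'=G_\nu\big(s^{1/100}-(s-1)^{1/100}+o(1)\big)\geqslant cS^{0.256}.
\]
Add real constants to the $\Phi_\nu$ so that $|X_\nu|=|X_{\nu+1}|$ at $\sigma=\nu+\frac12$. Since $dr=S^{-1/4}d\sigma$, we obtain
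\begin{equation}\label{switch}
|X_\nu|\leqslant\exp(-S^{1/200})\,|X_{\nu\pm1}|\qquad\text{where }\tfrac23\leqslant\pm(\sigma-\nu)\leqslant1.
\end{equation}

\medskip\noindent
\textbf{Step 3: gluing.} Fix $\chi\in C_c^\infty((-\frac34,\frac34);[0,1])$ with $\chi=1$ on $[-\frac23,\frac23]$. Regard $X_\nu$ as an element of the first factor of $\C^{105}\times\C^{105}$ if $\nu$ is even, and of the second factor if $\nu$ is odd. Define
\begin{equation}\label{defZ}
Z=\sum_{\nu\in\Z}\chi(\sigma-\nu)\,e^{-it\im z_\nu}X_\nu.
\end{equation}
At each point at most two terms are nonzero, and they are orthogonal. So $|Z|$ is independent of $t$. Let $\mathfrak m$ be the continuous function equal to $|X_\nu|$ where $|\sigma-\nu|\leqslant\frac12$. Then
\begin{equation}\label{compare}
\mathfrak m\leqslant|Z|\leqslant\sqrt2\,\mathfrak m,\qquad|X_\nu|\leqslant|Z|\ \text{ on }I_\nu.
\end{equation}
The first bound in \eqref{boundsZV} follows from \eqref{mode} and \eqref{compare}. Consider the remainder
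\[
\mathcal F=\M Z+(I+\mathbf N)(\partial_t+\mu)Z-(C_0+\z^{-4}C_1)Z.
\]
It consists of the errors of Step 2 and of terms containing derivatives of $\chi$. By \eqref{switch}, $|\partial^\alpha\mathcal F|\leqslant C_{\alpha,N}S^{-N}|Z|$ for all $\alpha$ and $N$. Set
\[
V^*=-\D_0^*\Big(\z^{-4}C_1+\frac{\mathcal F\,Z^*}{|Z|^2}\Big).
\]
Then \eqref{adjoint} holds. The derivatives of $\z^{-4}$ are $O(S^{-4}\log^CS)$, so the second bound in \eqref{boundsZV} holds too.

Finally, $(\log\mathfrak m)'=-\sqrt\mu\sinh\theta+O(S^{0.26})$, and $\sqrt\mu|\sinh\theta|\geqslant S^{1/2}/2$ when $|\theta|\geqslant1$. Hence $\mathfrak m$ decreases towards the ends of $(\ell,3\ell)$ outside $\{|\theta|\leqslant1\}$. If $S\geqslant30\mu$ at some point, then $|\theta|\geqslant2$ there. Integrate over the adjacent interval on which $|\theta|$ decreases by one. Its length is at least $\log^{-C}S$, and $S$ changes on it by a bounded factor. This gives $\mathfrak m\leqslant e^{-2S^{1/3}}\max\mathfrak m$ at that point. Multiplying $Z$ by a constant, we obtain \eqref{decay}. \qed

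\begin{proof}[Proof of Theorem \ref{linear}]
Fix one large $j$ and take $A=A_0+V_j$. The function $Z_j$ is compactly supported in $\Omega\setminus\overline\omega$. By \eqref{adjoint}, the quantity $e^{\mu t}\int_\Omega w\cdot Z_j\,dx$ is constant along every solution of \eqref{linsyst}, whatever the control. So $Z_j(0)$ cannot be steered to $0$, and all states reachable from $0$ are orthogonal to $Z_j(T)\neq0$.
\end{proof}

\section{The semilinear system and some useful estimates}

\subsection{Definition of the system}
Let $\phi=(\phi_0,\dots,\phi_d)$ be given by Lemma \ref{eigen}. Let $\Lambda$ be the diagonal matrix of the corresponding eigenvalues, and put $\mathcal L=9(\M+\Lambda)$, so that $\mathcal L\phi=0$.

For $p=(p_0,\dots,p_d)$ in a small neighbourhood $\mathcal U\subset\C^{d+1}\setminus\{0\}$ of the circle $\Gamma=\{e^{it}\phi(x_0):t\in\R\}$, define $\Pi(p)=(t,x)\in(\R/2\pi\Z)\times B$ by
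\[
t=\arg p_0,\qquad\phi_i(x)=\re(e^{-it}p_i),\quad1\leqslant i\leqslant d,
\]
using the inverse function theorem at $x_0$. The map $\Pi$ is smooth, and
\begin{equation}\label{read}
\Pi(e^{it}\phi(x))=(t,x)\qquad\text{for $x$ near }x_0.
\end{equation}

We also need a weight that decays faster than any power, but only barely. Let $\vartheta$ be a smooth nondecreasing function with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. Given a sequence with $S_1\geqslant4$ and $S_{i+1}\geqslant4S_i$, to be chosen below, set
\[
\eps=\eps(S)=S^{-m(S)},\qquad m(S)=\sum_{i\geqslant1}\vartheta(S/S_i).
\]
Then $e^{-\log^2S}\leqslant\eps\leqslant1$ and $\eps=O(S^{-\infty})$. On $O_j$, each derivative in $x$ of $\log\eps$ is bounded by a power of $\log S$, uniformly in the sequence $(S_i)$.

Fix a large $j_0$. Define
\[
V=V_j,\qquad E=\eps(S)\frac{Z_j}{|Z_j|}\qquad\text{on }\R\times O_j,\quad j\geqslant j_0,
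\]
and $V=0$, $E=0$ elsewhere. By \eqref{boundsZV}, each piece extends smoothly by zero and has $C^k$ norm $O(2^{-j})$, for every $k$. So $V$ and $E$ are $C^\infty$, and they tend to $0$ in $C^\infty$ as $j_0\to\infty$.

The state is $Y=(p,q,w)\in\C^{d+1}\times\C^{d+1}\times\C^{210}=\R^{4d+424}$. Let $\chi_0(Y)$ be a smooth compactly supported function, equal to $1$ near $\Gamma\times\{0\}\times\{0\}$ and supported in $\{p\in\mathcal U\}$. Our system is
\begin{equation}\label{ex}
\begin{cases}
\partial_tp=\mathcal Lp+ip+v_11_\omega,\\
\partial_tq=\mathcal L(q+p)+iq+v_21_\omega,\\
\partial_tw=\D_0\M w+A_0w+\chi_0(Y)\Big(V(\Pi(p))w+(|q|^2+|w|^2)E(\Pi(p))\Big)+v_31_\omega.
\end{cases}
\end{equation}
Its diffusion matrix is the direct sum of $\D_0$ and of copies of $9\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. So \eqref{ex} has the form required in Theorem \ref{main}, and
\[
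\overline Y(t,x)=(e^{it}\phi(x),0,0)
\]
is an uncontrolled periodic solution.

Write $p=e^{it}(\phi+u)$ and $q=e^{it}\rho$. Outside $\omega$,
\begin{equation}\label{clock}
\partial_tu=\mathcal Lu,\qquad\partial_t\rho-\mathcal L\rho=\partial_tu.
\end{equation}
Let $u_1,\dots,u_{2d+2}$ be the real components of $u$. Each solves a scalar equation $\partial_tu_l=9(\M+\lambda)u_l$. For $x$ near $x_0$ and small $u$, \eqref{read} and Taylor's formula give
\begin{equation}\label{taylor}
V(\Pi(p))=V(t,x)+\sum_lu_l\,b_l(t,x)+O(|u|^2),\qquad E(\Pi(p))=E(t,x)+O(|u|).
\end{equation}
The matrices $b_l$ are combinations of first derivatives of $V$ with fixed smooth coefficients. Hence $|\partial^\alpha b_l|\leqslant C_\alpha S^{-3}$ on $\R\times O_j$. Neither the $b_l$ nor these bounds depend on $\eps$.

\subsection{A non-resonance estimate}
A direct bound on $u_l\,b_lw\cdot Z$ gives only the factor $S^{-3}$, which is much larger than $\eps$. The next lemma recovers the missing smallness. It is the reason for the coefficient $9$.

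\begin{lemma}\label{nonres}
Let $\lambda\in\R$, and let $b$ be a matrix function with $|\partial^\alpha b|\leqslant C_\alpha S^{-3}$ on each $\R\times O_j$. If $(S_i)$ increases fast enough, the following holds for all large $j$, with $Z=Z_j$. Let $u$ be real valued and $w$ be $\C^{210}$-valued, both in $L^2(\R\times O_j)$ and compactly supported in time. Assume that
\[
f=\partial_tu-9(\M+\lambda)u,\qquad g=\partial_tw-\D_0\M w-(A_0+V)w
\]
also belong to $L^2$. Then
\[
\Big|\iint e^{\mu t}u\,bw\cdot Z\Big|\leqslant C\iint e^{\mu t}|Z|\Big(\eps S^{-6}(|u|^2+|w|^2)+\eps^{-1}S^{-2}(|f|^2+|g|^2)\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: localization.} Consider the $\nu$-th term of \eqref{defZ}. Put
\[
h=|z_\nu|^{-1/4},\qquad\mathbf e=e^{-z_\nu t+\Phi_\nu}.
\]
Around a point $(t_c,x_c)$ of its support, use the variables $t=t_c+h^3s$, $x=x_c+hy$, on the cell $\mathcal C=\{|s|,|y|<\frac1{10}\}$. This cell lies in $\R\times\{r\in I_\nu\}$. We cover the support by such cells with bounded overlap, and take a partition of unity bounded in $C_c^\infty(\mathcal C)$. Set
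\[
\tilde u=|\mathbf e|^{1/2}u,\qquad\tilde w=\overline{\mathbf e}\,|\mathbf e|^{-1/2}w,
\]
and define $\tilde f,\tilde g$ in the same way from $f,g$. Up to the Jacobian, the contribution of one cell is
\begin{equation}\label{cell}
h^{12}\re\int\tilde u\,\chi_1\tilde w\,ds\,dy,
\end{equation}
where the row vector $\chi_1$ is bounded in $C_c^\infty(\mathcal C)$.

\medskip\noindent
\textbf{Step 2: the characteristic sets.} Write $h^2\kappa_\nu=k+i\eta$ and $\mathbf n=\nabla r(x_c)$. Then
\begin{equation}\label{param}
k^2+\eta^2=1,\qquad\eta\geqslant|k|,\qquad|\mathbf n|=1,\qquad h^4\mu=\eta^2-k^2.
\end{equation}
The conjugated equations read $P_1\tilde u=h^4\tilde f$ and $P_2\tilde w=h^4\tilde g$. Here $P_1$ and $P_2$ are differential operators in $hD_s$ and $hD_y$. By Lemma \ref{wkb}\,(c), their coefficients are bounded in $C^\infty(\mathcal C)$ and are within $o(1)$ of constants. For a number or matrix $\delta$, let
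\[
\mathfrak p_\delta(\tau,\xi)=i\tau-\tfrac12(\eta^2-k^2)+\delta\big(|\xi|^2-\tfrac14k^2+ik\,\xi\cdot\mathbf n\big).
\]
The constant coefficient symbols are $\mathfrak p_9(\tau,\xi)$ for $P_1$, and $\mathfrak p_{\D_0}(\tau-2k\eta,\xi+\eta\mathbf n)$ for $P_2$. For a number $\delta>0$, the real zeros of $\mathfrak p_\delta$ form the compact set
\[
\Sigma_\delta=\Big\{|\xi|^2=\frac{k^2}4+\frac{\eta^2-k^2}{2\delta},\quad\tau=-\delta k\,\xi\cdot\mathbf n\Big\}.
\]
Since $1$ is the only eigenvalue of $\D_0$, the two characteristic sets are $\Sigma_9$ and $\Sigma'=\Sigma_1+(2k\eta,-\eta\mathbf n)$.

These sets are disjoint. Otherwise there would be $(\tau,\xi)\in\Sigma_9$ and $(\tau',\xi')\in\Sigma_1$ with $\xi=\xi'-\eta\mathbf n$ and $\tau=\tau'+2k\eta$. If $k\neq0$, these relations give $\xi'\cdot\mathbf n=7\eta/8$, which contradicts $|\xi'|^2\leqslant\eta^2/2$. If $k=0$, they give $1=\eta\leqslant|\xi|+|\xi'|=4/(3\sqrt2)<1$.

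The parameters $(k,\eta,\mathbf n)$ in \eqref{param} range over a compact set, so the distance between $\Sigma_9$ and $\Sigma'$ is bounded below. Hence there is $\psi(\tau,\xi)$, bounded in $C_c^\infty$, equal to $1$ on a uniform neighbourhood of $\Sigma_9$ and to $0$ on a uniform neighbourhood of $\Sigma'$.

\medskip\noindent
\textbf{Step 3: elliptic estimates.} We use the semiclassical calculus \cite[Chapter~4]{Zw} with the order function $\mathfrak o=1+|\tau|+|\xi|^2$, in the following standard form. Suppose that the symbol of a differential operator $P$ belongs to $S(\mathfrak o)$ and has an inverse bounded by $C/\mathfrak o$ on $\mathcal C\times\supp\psi_1$, where $\psi_1(\tau,\xi)\in S(1)$. Let $\chi'\in C_c^\infty(\mathcal C)$ be a scalar or matrix cutoff. Then, for every $N$,
\begin{equation}\label{elliptic}
\|\psi_1(hD)(\chi'\varphi)\|_{L^2}\leqslant C\|P\varphi\|_{L^2(\mathcal C)}+C_Nh^N\|\varphi\|_{L^2(\mathcal C)},
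\end{equation}
uniformly over bounded families of such data. Indeed, the composition formula gives a bounded operator $\mathcal G$, with symbol supported in $\supp\chi'\times\supp\psi_1$, such that $\psi_1(hD)\chi'=\mathcal GP+O(h^\infty)$. One applies this to $\chi''\varphi$, where $\chi''=1$ near $\supp\chi'$, and uses $\mathcal G[P,\chi'']=O(h^\infty)$.

For large $j$, the hypothesis holds for $(P_1,1-\psi)$ and for $(P_2,\psi)$. Choose a cutoff $\chi_2=1$ near $\supp\chi_1$. Since $\tilde u$ is real, the integral in \eqref{cell} equals
\[
\big(\chi_1\tilde w,(1-\psi(hD))\chi_2\tilde u\big)_{L^2}+\big(\psi(hD)\chi_1\tilde w,\chi_2\tilde u\big)_{L^2}.
\]
By \eqref{elliptic}, the modulus of \eqref{cell} is therefore at most
\begin{equation}\label{cellbound}
K_iS^{-i-7}\|\tilde u\|\,\|\tilde w\|+CS^{-4}\big(\|\tilde f\|\,\|\tilde w\|+\|\tilde u\|\,\|\tilde g\|\big)
\end{equation}
for every integer $i\geqslant0$. Here $S$ is evaluated at $x_c$, the norms are those of $L^2(\mathcal C)$, and $K_i$ and $C$ do not depend on $\eps$.

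Choose $S_i\geqslant K_i$. If $S_i\leqslant S<S_{i+1}$, then $m(S)\leqslant i$, and so $K_iS^{-i-7}\leqslant\eps S^{-6}$. If $S<S_1$, then $\eps=1$ and we use $i=0$. For the remaining terms of \eqref{cellbound}, use
\[
S^{-4}XX'\leqslant\eps S^{-6}X^2+\eps^{-1}S^{-2}X'^2 .
\]
On a cell, $S$ and $\eps$ vary by bounded factors, and $|\mathbf e|\leqslant Ce^{\mu t}|Z|$ by \eqref{mode} and \eqref{compare}. Summing over the cells and over $\nu$ proves the lemma.
\end{proof}

We now fix $(S_i)$ so that Lemma \ref{nonres} applies to each $b_l$, with the eigenvalue $\lambda$ associated with $u_l$. This choice does not depend on $j_0$. It completes the definition of \eqref{ex}.

\subsection{An estimate of $u$ in terms of $\rho$}
Given $j$ and $t_0$, we write
\[
\langle\varphi\rangle=\int_{t_0}^\infty\!\!\int_{O_j}e^{\mu t}|Z_j|\,\varphi\,dx\,dt.
\]

\begin{lemma}\label{clocklemma}
Let $(u,\rho)$ be a smooth solution of \eqref{clock} near $[T_-,\infty)\times\overline{O_j}$. Assume that $|u|,|\rho|\leqslant1$, and that $u=\rho=0$ for $t\geqslant T$. Then, for $t_0\in[T_-,T]$,
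\[
\langle\eps S^{-4}|u|^2\rangle\leqslant C\langle\eps|\rho|^2\rangle+Ce^{\mu t_0},
\]
where $C$ does not depend on $j$ or $t_0$.
\end{lemma}

\begin{proof}
The weight $\Theta=\eps S^{-4}|Z|$ is smooth and compactly supported, and $|\partial^\alpha\Theta|\leqslant CS^{|\alpha|}\Theta$ for $|\alpha|\leqslant2$. The weight $S^{-2}\Theta$ has the same properties. Set
\[
U^2=\langle\eps S^{-4}|u|^2\rangle,\qquad U_1^2=\langle\eps S^{-6}|\nabla u|^2\rangle,\qquad W^2=\langle\eps|\rho|^2\rangle.
\]
Multiply the identity $\partial_t|u|^2=9\M|u|^2-18|\nabla u|^2+18\Lambda u\cdot u$ by $e^{\mu t}S^{-2}\Theta$ and integrate. Since $\mu\leqslant S$, this gives
\begin{equation}\label{cacc}
U_1^2\leqslant CU^2+Ce^{\mu t_0}.
\end{equation}

Let $R(t)=\int_t^\infty\rho$. Young's convolution inequality in $t$ gives $\mu^2\langle\eps|R|^2\rangle\leqslant4W^2$. Integrating the second equation of \eqref{clock} in time gives $u=\rho+\mathcal LR$. Hence, with all time integrals taken over $t>t_0$,
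\[
U^2=\iint e^{\mu t}\big(\Theta u\cdot\rho+\mathcal L(\Theta u)\cdot R\big),\qquad
\mathcal L(\Theta u)=\Theta\partial_tu+18\nabla\Theta\cdot\nabla u+9(\M\Theta)u.
\]
An integration by parts in time yields
\[
\iint e^{\mu t}\Theta\,\partial_tu\cdot R=\iint e^{\mu t}\Theta\,u\cdot(\rho-\mu R)+O(e^{\mu t_0}).
\]
By the Cauchy--Schwarz inequality, $U^2\leqslant C(U+U_1)W+Ce^{\mu t_0}$. Together with \eqref{cacc}, this proves the lemma.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
System \eqref{ex} is autonomous. We may therefore consider a controlled solution on an interval $[T_0,T]$ with $Y(T)=\overline Y(T)$, and we must show that $u=0$ on $[T_0,T]\times B$. Continue the solution by $Y=\overline Y$ and $v=0$ for $t>T$.

The control vanishes near $\overline B$, and the nonlinear term is bounded. By interior regularity, $u$ and $\rho$ are smooth and $w$ is continuous on $(T_0,\infty)\times\overline B$. The function $u$ satisfies \eqref{gevrey}. Put
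\[
\mathcal Q=|\rho|^2+|w|^2,
\]
and let $\mathcal T$ be the set of $t\in(T_0,T]$ such that
\[
u=0\ \text{ on }[t,\infty)\times B,\qquad\mathcal Q=0\ \text{ on }[t,\infty)\times\{x_0\}.
\]
This set is an interval containing $T$, and it is closed in $(T_0,T]$. It suffices to prove that it has no smallest element. Then $\mathcal T=(T_0,T]$, and continuity in $L^2$ gives the conclusion at $t=T_0$ as well.

Let $T_*\in\mathcal T$. By continuity, there are $T_-\in(T_0,T_*)$ and a ball $B'$ centred at $x_0$ such that
\[
\chi_0(Y)=1,\qquad|u|\leqslant1,\qquad\mathcal Q\leqslant1\qquad\text{on }[T_-,\infty)\times B'.
\]
We take $B'$ so small that Lemma \ref{small} applies to $u(t)$ for all $t\geqslant T_-$. Below, constants and the meaning of ``$j$ large'' may depend on the solution, but not on $t_0\in[T_-,T]$. We say that $(\mathrm H_{j,t_0})$ holds if
\[
|u|\leqslant e^{-j^3}\qquad\text{on }[t_0,\infty)\times B'.
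\]
Let $B_j$ be the ball of radius $\mu_j^{-2}$ centred at a point where $|Z_j|=1$. By \eqref{boundsZV} and \eqref{decay}, for large $j$ we have $B_j\subset O_j\subset B'$, and $|Z_j|\geqslant\frac12$ and $S\leqslant31\mu_j$ on $B_j$.

\medskip\noindent
\textbf{Step 1.} \emph{If $j$ is large and $(\mathrm H_{j,t_0})$ holds, then}
\begin{equation}\label{gain}
\int_{t_0+\mu^{-1/2}}^\infty\int_{B_j}(|u|^2+\mathcal Q)\leqslant e^{-\sqrt\mu/2}.
\end{equation}

Put $\mathcal E=e^{\mu t_0+j^3}$. By \eqref{decay} and $\eps\geqslant e^{-\log^2S}$, we have $|Z|/\eps\leqslant e^{Cj^2}$ on $O_j$, and $|Z|/\eps\leqslant e^{-\mu^2/2}$ where $S>\mu^6$. Consequently, if $\varphi$ is bounded and vanishes for $t>T$, the two regions
\begin{equation}\label{negl}
\{S>\mu^6\}\qquad\text{and}\qquad\{t_0\leqslant t\leqslant t_0+1/\mu\}
\end{equation}
contribute $O(\mathcal E)$ to $\langle\eps^{-1}\varphi\rangle$. Where $S\leqslant\mu^6$, the hypothesis gives
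\begin{equation}\label{usmall}
|u|\leqslant e^{-j^3}\leqslant\eps S^{-6}.
\end{equation}

Let $g=\partial_tw-\D_0\M w-(A_0+V)w$. By \eqref{ex} and \eqref{taylor}, on $[t_0,\infty)\times O_j$ we have
\begin{equation}\label{defg}
g=\eps\mathcal Q\frac Z{|Z|}+\sum_lu_l\,b_lw+O\big(|u|^2|w|+|u|\mathcal Q\big).
\end{equation}
By \eqref{adjoint}, and because $w=0$ for $t\geqslant T$,
\[
\int_{t_0}^\infty\!\!\int e^{\mu t}g\cdot Z=-e^{\mu t_0}\int w(t_0)\cdot Z(t_0)=O(\mathcal E).
\]
The control does not appear here, since $Z$ vanishes on $\omega$. Inserting \eqref{defg}, we obtain
\begin{equation}\label{balance}
\langle\eps\mathcal Q\rangle\leqslant\sum_l\Big|\int_{t_0}^\infty\!\!\int e^{\mu t}u_l\,b_lw\cdot Z\Big|+C\big\langle|u|^2|w|+|u|\mathcal Q\big\rangle+C\mathcal E.
\end{equation}

Apply Lemma \ref{nonres} to $u_l$ and $w$, each multiplied by $\vartheta(1+\mu(t-t_0))$. This cutoff differs from $1$, for $t\geqslant t_0$, only in the second region of \eqref{negl}, and its derivative is $O(\mu)=O(S)$. So the sum in \eqref{balance} is at most
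\[
C\big\langle\eps S^{-6}(|u|^2+|w|^2)+\eps^{-1}S^{-2}|g|^2\big\rangle+C\mathcal E.
\]
Where $S\leqslant\mu^6$, \eqref{usmall}, \eqref{defg} and $\mathcal Q\leqslant1$ give
\[
|g|^2\leqslant C\eps^2\mathcal Q,\qquad|u|^2|w|+|u|\mathcal Q\leqslant C\eps S^{-6}(|u|^2+\mathcal Q).
\]
The region $S>\mu^6$ contributes $O(\mathcal E)$. Since $S\geqslant\mu$, \eqref{balance} becomes
\[
\langle\eps\mathcal Q\rangle\leqslant C\mu^{-2}\Big(\langle\eps\mathcal Q\rangle+\langle\eps S^{-4}|u|^2\rangle\Big)+C\mathcal E.
\]
By Lemma \ref{clocklemma}, the first term on the right can be absorbed when $j$ is large. Therefore
\[
\langle\eps\mathcal Q\rangle+\langle\eps S^{-4}|u|^2\rangle\leqslant C\mathcal E.
\]
On $B_j$ we have $\eps S^{-4}|Z|\geqslant e^{-Cj^2}$. So the left-hand side of \eqref{gain} is at most $Ce^{Cj^2+j^3-\sqrt\mu}$, and \eqref{gain} follows.

\medskip\noindent
\textbf{Step 2.} \emph{If $j$ is large, then $(\mathrm H_{j,t_0})$ implies $(\mathrm H_{j+1,\,t_0+\mu_j^{-1/2}})$.}

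Let $t\geqslant t_0+\mu^{-1/2}$. The derivative $\partial_tu$ is bounded and $u$ vanishes after time $T$. Hence \eqref{gain} gives
\[
\|u(t)\|_{L^2(B_j)}^2\leqslant2\int_t^\infty\|u\|_{L^2(B_j)}\|\partial_tu\|_{L^2(B_j)}\leqslant Ce^{-\sqrt\mu/4}.
\]
Lemma \ref{small}, with $r=\mu^{-2}$ and $k=2j^3$, yields
\[
\sup_{B'}|u(t)|\leqslant C\big(e^{Cj^4-\sqrt\mu/8}+4^{-j^3}\big)\leqslant e^{-(j+1)^3}.
\]

\medskip\noindent
\textbf{Step 3.} \emph{The set $\mathcal T$ contains a time smaller than $T_*$.}

All time derivatives of $u$ vanish on $\{T_*\}\times B$. By \eqref{gevrey} and Taylor's formula,
\[
|u(t,x)|\leqslant M^{1+k}k!\,(T_*-t)^k\qquad\text{for }T_-\leqslant t<T_*\text{ and all }k.
\]
Optimizing in $k$ gives $|u(t,x)|\leqslant Ce^{-c/(T_*-t)}$. So $(\mathrm H_{j,t_0})$ holds with $t_0=T_*-\mu_j^{-1/4}$ for all large $j$. Fix such a $j$, large enough that
\[
t_1=T_*-\mu_j^{-1/4}+\sum_{i\geqslant j}\mu_i^{-1/2}<T_*.
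\]
Iterating Step 2, we find $|u|\leqslant e^{-i^3}$ on $[t_1,\infty)\times B'$ for every $i\geqslant j$. Thus $u=0$ there. By analyticity in $x$, $u=0$ on $[t_1,\infty)\times B$.

Now $(\mathrm H_{i,t_1})$ holds for every $i$. By \eqref{gain}, for each $t_2\in(t_1,T)$,
\[
\frac1{|B_i|}\int_{t_2}^T\!\!\int_{B_i}\mathcal Q\leqslant C\mu_i^{2d}e^{-\sqrt{\mu_i}/2}\longrightarrow0\qquad\text{as }i\to\infty.
\]
The balls $B_i$ shrink to $x_0$ and $\mathcal Q$ is continuous. Hence $\mathcal Q(t,x_0)=0$ for all $t\geqslant t_1$, and so $t_1\in\mathcal T$.

This proves that $p=e^{it}\phi$ on $[T_0,T]\times B$. The function $\phi$ is not identically zero on $B$, since $\phi_0(x_0)>0$. Finally, $F_1$ is the term containing $\chi_0$ in \eqref{ex}, and it tends to zero in $C^\infty$ as $j_0\to\infty$.
\end{proof}

\section{Null controllability of the semilinear example}

We use the following special case of \cite{LZ}. In case (L), if $\D$ is constant and coercive and $\mathbf A$ is constant, then $\partial_tY=\D\Delta Y+\mathbf AY+v1_\omega$ is null controllable at every positive time. This linear system is then also approximately controllable. Indeed, its reachable set from any datum contains the range of the semigroup, and therefore all finite sums of eigenfunctions.

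\begin{proof}[Proof of Proposition \ref{positive}]
The first two equations of \eqref{ex} form a closed linear system with constant coefficients. We steer $(p,q)$ to zero at time $T/2$, and then take $v_1=v_2=0$. Since $0\notin\mathcal U$, we have $\chi_0(Y)=0$ from that time on. The equation for $w$ is then linear with constant coefficients, and $v_3$ steers $w$ to zero at time $T$.

For approximate controllability, let the system evolve freely until time $T-\delta$. Then apply a control that brings the linear system, obtained by dropping $F_1$, within distance $\delta$ of the target. As $F_1$ is bounded, Duhamel's formula shows that the two final states differ by $O(\delta)$, whatever this control is.
\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{linear} show that the bound four in \cite{FGT} is optimal as a bound on the size of the blocks. Our matrices contain many blocks of size five, and we do not claim that every matrix with one such block admits smooth examples. Nor does Theorem \ref{main} decide whether every smooth, globally Lipschitz, fully actuated system can be steered to the equilibrium $0$. The obstruction found here requires a target that moves.
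\end{remark}

\end{document}
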